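\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\TP}{TP$_2$}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Necessary and Sufficient Conditions for Coherence of\\ Bayesian Phase I Cancer Trial Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Phase~I design is coherent if it never escalates just after a toxicity and never de-escalates just after a non-toxicity. The general criterion of Bartroff and Lai (2011) is shown to fail in the two-parameter logistic model, and two exact criteria are given in its place. On a dose interval, a nondegenerate loss function of the dose and the maximum tolerated dose (MTD) gives a coherent design for every prior if and only if it is minimized at the MTD and its two-point mixtures are unimodal. The sufficiency part holds for dose-toxicity models of any dimension, and needs neither the convexity nor the monotone differences assumed earlier. On a finite set of dose levels the prior becomes decisive. Escalation with overdose control is coherent for all targets, feasibility bounds and run-in data if and only if the prior makes the toxicity probabilities at adjacent levels totally positive of order~2, and the same condition gives coherence of the two-parameter continual reassessment method. Pseudo-data priors satisfy this condition, while the customary uniform prior does not.
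\end{abstract}

\section{Introduction}

The purpose of a Phase~I cancer trial is to locate the \textit{maximum tolerated dose} (MTD), at which a prescribed fraction $p$ of patients suffer a \textit{dose limiting toxicity} (DLT). Bayesian designs such as the continual reassessment method (CRM) of O'Quigley, Pepe and Fisher (1990) and the escalation with overdose control (EWOC) of Babb, Rogatko and Zacks (1998) compute each dose from the current posterior distribution. Nothing in such a computation explicitly prevents it from raising the dose right after a DLT, or lowering it right after a patient has tolerated it. Cheung (2005) called a design ``coherent'' if it does neither, and proved that the one-parameter Bayesian CRM is coherent. Tighiouart and Rogatko (2010) did the same for EWOC in a one-parameter model, while reporting that their clinical collaborators had never chosen such a model. Bartroff and Lai (2011) stated a general criterion, in terms of the loss function, for the two-parameter logistic model on an interval of doses.

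Later work has treated other classes of designs. Wheeler, Sweeting and Mander (2017) and Wheeler (2018) studied the incoherence caused by increasing EWOC's feasibility bound during the trial. Clertant and O'Quigley (2017) and Park and Liu (2020) gave sufficient conditions for semiparametric designs and for drug combinations, respectively, and Wages et al.\ (2020) showed that some interval designs are incoherent. When no theorem applies, coherence must be checked by enumerating outcomes or imposed by overriding the model (Cheung, 2010). We know of no earlier necessary and sufficient condition on either the loss or the prior in the two-parameter model.

Section~\ref{sec:setup} shows that the criterion of Bartroff and Lai (2011) can fail when the slope is unknown. Section~\ref{sec:loss} replaces it by conditions on the loss that are sufficient in any monotone dose-toxicity model and necessary in the logistic model. Section~\ref{sec:grid} considers finitely many dose levels, as used in most trials. There the familiar designs can be incoherent even with a fixed feasibility bound, and we determine the priors that rule this out.

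\section{Bayes Doses, Coherence and the Unknown Slope}\label{sec:setup}

Let the dose space $\X$ be an interval $[x_{\min},x_{\max}]$ or a finite set of levels $d_1<\dots<d_K$. Patient $n$ receives dose $x_n$, and $y_n=1$ or $0$ according as a DLT does or does not occur. The probability of DLT at dose $x$ is $F_\theta(x)\in(0,1)$, and the MTD $\eta=\eta(\theta)$ is a real number such that
\begin{equation}\label{eq:cross}
F_\theta(x)\le p\quad\mbox{for }x\le\eta,\qquad F_\theta(x)\ge p\quad\mbox{for }x\ge\eta .
\end{equation}
The parameter $\theta$ may be infinite-dimensional, and all functions of it are assumed measurable. The main example is
\begin{equation}\label{eq:model}
F_\theta(x)=G(\alpha+\beta x)=G\{G^{-1}(p)+\beta(x-\eta)\},\qquad \beta>0,
\end{equation}
which is the two-parameter logistic model when $G(u)=1/(1+e^{-u})$.

Let $\Pi_0$ be the prior and $\Pi_n$ the posterior after $n$ patients. The loss $\ell(\theta,x)$ is continuous in $x$, with $E_{\Pi_0}\sup_x|\ell(\theta,x)|<\infty$; we write $\ell(\eta,x)$ when it involves $\theta$ only through $\eta$. The \textit{Bayes design} takes $x_{n+1}$ to be a minimizer of the risk $E_{\Pi_n}\ell(\theta,x)$, keeping the current dose whenever that is a minimizer. On an interval containing $\eta$, squared error gives the posterior mean version of CRM, and
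\begin{equation}\label{eq:ewoc}
\ell(\eta,x)=\omega(\eta-x)^++(1-\omega)(x-\eta)^+
\end{equation}
gives EWOC with feasibility bound $\omega$. A design is \textit{coherent} if, along every sequence of outcomes, $y_n=1$ implies $x_{n+1}\le x_n$ and $y_n=0$ implies $x_{n+1}\ge x_n$. Every finite sequence of outcomes has positive probability, so every violation does too.

Theorem~1 of Bartroff and Lai (2011) asserts that, in the logistic model on an interval, the Bayes design is coherent if
\begin{equation}\label{eq:BL}
\ell(\eta,x)\mbox{ is convex in $x$, and }\ell(\eta,x)-\ell(\eta,x')\mbox{ is non-increasing in $\eta$ for }x>x'.
\end{equation}
The last step of its proof uses that $F_\theta(x)$ is a non-increasing function of $\eta$. This is so if $\beta$ is known, and the theorem is correct for one-parameter families of that kind. Curves with different slopes can cross, however, and then the conclusion itself can fail.

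\bigskip

\textit{Example 1: Aiming below the MTD.} Let $p=1/3$, $\X=[140,425]$ and $\ell(\eta,x)=(x-0.8\eta)^2$, which satisfies (\ref{eq:BL}). Give equal prior mass to two logistic curves, one with $\eta=225$ and $F_\theta(200)=0.1$, the other with $\eta=275$ and $F_\theta(200)=0.3$. Then $x_1=0.8\times250=200$. A DLT changes the masses to $1/4$ and $3/4$, so that $x_2=0.8\times262.5=210>x_1$.

\section{Loss Functions That Are Coherent for Every Prior}\label{sec:loss}

\subsection{Sufficient Conditions in a General Model}

Although the MTD does not order the curves, (\ref{eq:cross}) shows that it determines on which side of $p$ each curve lies at the current dose. This is enough if the loss is centered at the MTD. Call a function $R$ on $\X$ \textit{unimodal} if, for doses $a<b<c$,
\begin{equation}\label{eq:unimodal}
R(b)\ge\max\{R(a),R(c)\}\quad\mbox{implies}\quad R(a)=R(b)=R(c).
\end{equation}
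Any convex function of a strictly increasing transformation of dose is unimodal. Consider the following conditions.
\begin{itemize}
\item[(C1)] For each $\theta$, the minimum of $\ell(\theta,\cdot)$ is attained at the largest dose $\le\eta$ and at the smallest dose $\ge\eta$, whenever these exist.
\item[(C2)] For all $\theta,\theta'$ and $0\le t\le1$, the function $t\ell(\theta,\cdot)+(1-t)\ell(\theta',\cdot)$ is unimodal.
\end{itemize}
When $\eta\in\X$, (C1) says simply that the MTD is a best dose. The proofs of all theorems are in the Appendix.

\begin{theorem}\label{thm:suff}
Let $\X$ be an interval or a finite set, and let the model satisfy (\ref{eq:cross}). Under (C1) and (C2), the Bayes design is coherent for every prior.
\end{theorem}

On an interval, Theorem~\ref{thm:suff} covers every convex loss minimized at the MTD. It therefore confirms the conclusion of Bartroff and Lai (2011) for two-parameter CRM and EWOC, and extends it to nonparametric priors on increasing curves and to averages over models. Neither part of (\ref{eq:BL}) is needed. The theorem applies to $\{\log(x/\eta)\}^2$, which is not convex, and to $(x/\eta-1)^2$, whose differences increase in $\eta$ when $\eta>2x$. It also allows the loss to depend on the slope, as does any convex function of $\alpha+\beta x$ minimized at $G^{-1}(p)$.

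\bigskip

\textit{Example 2: Overdose control by bracketing.} On the levels $d_1<\dots<d_K$, define a loss by
\[
\ell(\eta,d_{j+1})-\ell(\eta,d_j)=(1-\omega)\ind\{\eta\le d_j\}-\omega\ind\{\eta\ge d_{j+1}\}.
\]
It is convex in $j$ and satisfies (C1). The resulting design prefers $d_{j+1}$ to $d_j$ when $(1-\omega)\Pi_n(\eta\le d_j)<\omega\Pi_n(\eta\ge d_{j+1})$, and is coherent for every model satisfying (\ref{eq:cross}) and every prior. The price is that the loss does not favor the lower of the two levels bracketing the MTD.

\subsection{Necessity in the Logistic Model}

The next theorem shows that, once the slope is unknown, (C1) and (C2) cannot be weakened.

\begin{theorem}\label{thm:nec}
Consider the logistic model with $\X=[x_{\min},x_{\max}]$ and $(\eta,\beta)\in\X\times(0,\infty)$. Let $\ell(\eta,x)$ be continuous on $\X^2$, with a unique minimizer $x=\tau(\eta)$ for each $\eta$. Suppose that, for every prior with at most five atoms, some choice of minimizers of the risks gives a coherent design.
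\begin{itemize}
\item[(i)] For every $\eta$, $\tau(\eta)$ is the point of $[\min\tau,\max\tau]$ nearest to $\eta$.
\item[(ii)] If $\tau(\eta)=\eta$ for all $\eta$, then (C2) holds.
\end{itemize}
Consequently, for a continuous loss whose unique minimizer $\tau$ takes both values $x_{\min}$ and $x_{\max}$, the Bayes design is coherent for every prior if and only if (C1) and (C2) hold.
\end{theorem}

Thus Example~1 is typical. Apart from truncation to a subinterval, any loss of this kind that aims at a dose other than the MTD is incoherent for some prior. Caution should be expressed by making the loss asymmetric, as in (\ref{eq:ewoc}), rather than by moving its minimum. As another application, $|x-\eta|^r$ with $r>0$ is coherent for every prior exactly when $r\ge1$, since for $r<1$ an equal mixture of two such losses is larger at the midpoint of the two MTDs than at either of them.

\section{Discrete Dose Levels and the Choice of Prior}\label{sec:grid}

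The usual losses violate (C1) on a finite set of levels because they prefer one of the two levels bracketing the MTD. Coherence then depends on the prior. A basic example is \textit{rounded EWOC}, which assigns the highest level $d_j$ with $\Pi_n(\eta<d_j)\le\omega$, and assigns $d_1$ if there is none.

\subsection{Incoherence Under the Uniform Prior}

Babb et al.\ (1998) and Bartroff and Lai (2011) use the logistic model with $\rho=F_\theta(x_{\min})$ and $\eta$ independent and uniform on $(0,p)$ and $(x_{\min},x_{\max})$. Let $H_n$ be the marginal posterior distribution of $\eta$. Observations at $x_{\min}$ leave it equal to the uniform distribution $H_0$.

\begin{theorem}\label{thm:unif}
Assume this model and prior, with levels $x_{\min}=d_1<\dots<d_K\le x_{\max}$. Let a possibly empty initial group be treated at $d_1$, with any given outcomes.
\begin{itemize}
\item[(i)] Suppose the later doses are $x_{n+1}=f(H_n)$, where $f=d_1$ on a weak neighborhood of the point mass at $x_{\min}$, and $f>d_1$ on a weak neighborhood of $H_0$. Then the design is incoherent. Indeed, if every later patient has a DLT, it escalates infinitely often.
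\item[(ii)] For all $p,\omega\in(0,1)$, there are three levels on which rounded EWOC assigns $d_2,d_1,d_2$ to the next three patients when the first two of them both have DLTs.
\end{itemize}
\end{theorem}

Part (i) applies to rounded EWOC whenever $d_2<x_{\min}+\omega(x_{\max}-x_{\min})$; if $d_2$ exceeds this value the design never leaves $d_1$. It also applies to the Bayes design of any loss $\ell(\eta,x)$, continuous in $\eta$, for which $d_1$ is the only best level when $\eta=x_{\min}$ and does not minimize the prior risk. In particular, squared error and (\ref{eq:ewoc}) lose their coherence when the doses are discretized in this way. The reason is that DLTs at $x_{\min}$ push $\rho$ toward $p$. This flattens the curve and so weakens the evidence about $\eta$ from DLTs at higher levels.

\subsection{Total Positivity at Adjacent Levels}

Now let $G$ in (\ref{eq:model}) be any continuous, strictly increasing distribution function on the real line such that $G$ and $1-G$ are log-concave. This includes the logit, probit and complementary log-log links. Put $u_j=\alpha+\beta d_j$ and $F_j=G(u_j)$.

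A function $w\ge0$ on $\mathbb{R}^2$ is \textit{totally positive of order 2} (\TP) if $w(u,v)w(u',v')\ge w(u,v')w(u',v)$ for $u<u'$ and $v<v'$ (Karlin, 1968). A finite measure $\mu$ is \TP\ if
\begin{equation}\label{eq:tp}
\mu(A\times B)\,\mu(A'\times B')\ge\mu(A\times B')\,\mu(A'\times B)
\end{equation}
for all intervals $A<A'$ and $B<B'$, where $A<A'$ means that $A$ lies strictly to the left of $A'$; see D\"umbgen and M\"osching (2023). A \TP\ density or mass function gives a \TP\ measure, and the property is unchanged if $(u_j,u_{j+1})$ is replaced by $(F_j,F_{j+1})$.

Call a loss \textit{ordered} if, for each $j<K$,
\begin{equation}\label{eq:ordered}
\ell(\theta,d_{j+1})-\ell(\theta,d_j)=w_j(u_j,u_{j+1})\,\psi_j(u_j,u_{j+1}),
\end{equation}
where $w_j$ is \TP\ and $\Pi_0$-integrable, and $\psi_j$ is nondecreasing in the coordinatewise order on $\{w_j>0\}$. Since the risk need not be unimodal, we specify how it is minimized. The \textit{descent design} begins at a level whose risk does not exceed that of its neighbors. After each outcome it searches from the current level, stepping to an adjacent level of strictly smaller posterior risk for as long as there is one, and treats the next patient where the search stops. When the risks are unimodal this is the Bayes design.

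A \textit{run-in} is a finite, possibly empty, group of patients treated at arbitrary levels before the design takes over. Coherence is required only between consecutive doses chosen by the design.

\begin{theorem}\label{thm:tp}
For an arbitrary prior $\Pi_0$ on $(\alpha,\beta)$ with $\beta>0$, the following are equivalent.
\begin{itemize}
\item[(a)] The prior distribution of $(F_j,F_{j+1})$ is \TP\ for each $j<K$.
\item[(b)] After every run-in, the descent design of every ordered loss is coherent.
\item[(c)] After every run-in, rounded EWOC is coherent for all $p,\omega\in(0,1)$.
\end{itemize}
\end{theorem}

Sufficiency of (a) rests on the fact that no patient is treated strictly between two adjacent levels. This makes the likelihood a \TP\ function of $(u_j,u_{j+1})$ whatever the data, although it need not be \TP\ in $(\alpha,\beta)$. Condition (a) can therefore be checked once, before the trial, for all sample sizes and outcomes. For a smooth positive density of $(u_j,u_{j+1})$ on $\{u<v\}$, it suffices to check that the mixed second derivative of its logarithm is nonnegative.

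\subsection{Applications to Particular Designs and Priors}

\textit{Example 3: CRM and the EWOC loss.} The CRM that assigns the level whose posterior mean toxicity is closest to $p$ is the Bayes design for the increments $F_j+F_{j+1}-2p$ in (\ref{eq:ordered}). The loss (\ref{eq:ewoc}) has increments
\[
\int_{d_j}^{d_{j+1}}\left[\ind\{\alpha+\beta x>G^{-1}(p)\}-\omega\right]dx,
\]
in which $\alpha+\beta x$ is a convex combination of $u_j$ and $u_{j+1}$. Both losses are ordered with $w_j=1$ and have unimodal risks, so both Bayes designs are coherent under (a). Squared error has increments $(d_{j+1}-d_j)\{u_j+u_{j+1}-2G^{-1}(p)\}/\beta$. Absorbing $1/\beta$ into the prior shows that its Bayes design is coherent if $\beta^{-1}d\Pi_0$ is finite and, once normalized, satisfies (a).

\bigskip

\textit{Example 4: Losses on the probability scale.} Let $\ell(\theta,x)=h(F_\theta(x))$, where $h$ is bounded, non-increasing on $(0,p]$, nondecreasing on $[p,1)$, and $h(p)=0$. This includes the inverted overdose control loss of Bartroff and Lai (2011), which lies outside their theorem, and interval losses such as those of Neuenschwander, Branson and Gsponer (2008). Write $h(G(u))=|T(u)|$ with $T$ nondecreasing, and set
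\[
w_j(u,v)=\{T(v)-T(u)\}^+,\qquad \psi_j(u,v)=\frac{|T(v)|-|T(u)|}{T(v)-T(u)}\quad\mbox{on }\{w_j>0\}.
\]
The function $w_j$ is \TP\ by Lemma~\ref{lem:tp}(i) in the Appendix and the monotonicity of $T$. The function $\psi_j$ is nondecreasing because it is a chord slope of the convex function $|\cdot|$. Hence the descent design is coherent under (a), with no convexity required of $h$.

\bigskip

\textit{Example 5: Priors.} By Lemma~\ref{lem:tp}(i) and (\ref{eq:interp}) in the Appendix, (a) holds for every prior density on $(\alpha,\beta)$ proportional to
\begin{equation}\label{eq:prior}
\ind\{\beta>0\}\,\phi_0(\beta)\prod_{k=1}^m\phi_k(\alpha+\beta z_k),
\end{equation}
where the $\phi_k$ are log-concave and no $z_k$ lies strictly between adjacent levels. In the logistic model this includes the pseudo-data priors of Whitehead and Williamson (1998), with the pseudo-observations placed at such doses and $\beta$ restricted to be positive. It includes a normal prior on the linear predictor at one of the levels with an independent gamma prior of shape at least~1 on $\beta$; shape greater than~2 also covers squared error. It further includes independent uniform priors for $F_\theta(x_{\min})$ on $(0,p)$ and $F_\theta(x_{\max})$ on $(p,1)$. This last prior is supported on the same curves as that of Theorem~\ref{thm:unif}, yet it makes rounded EWOC coherent on every set of levels in $[x_{\min},x_{\max}]$.

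Condition (a) fails for a normal $\alpha$ and an independent lognormal $\beta$ when the dose scale is centered at one of the levels, a common specification of the model of Neuenschwander et al.\ (2008). For a pair of levels containing the origin, the mixed derivative of the log density is a negative multiple of $(\log\phi_0)''(\beta)$, where $\phi_0$ is the lognormal density. If $\log\beta\sim N(m,\sigma^2)$, then $(\log\phi_0)''(\beta)=\beta^{-2}\{1+(\log\beta-m-1)/\sigma^2\}$, which is positive for large $\beta$. So (\ref{eq:tp}) fails for small rectangles in that region.

\section{Conclusion and Discussion}

With an unknown slope, coherence has different sources for continuous and for discrete doses. On an interval, Theorems~\ref{thm:suff} and \ref{thm:nec} show that it can be secured by the loss alone, and that (C1) and (C2) are the conditions for doing so. On discrete levels one can either use a loss that is indifferent between the levels bracketing the MTD, as in Example~2, or keep a standard design and use a prior such as (\ref{eq:prior}). Theorem~\ref{thm:unif} shows what can happen if neither is done.

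Some questions remain. The necessity of (a) in Theorem~\ref{thm:tp} refers to all run-ins and all $p$ and $\omega$, so a prior that fails (a) may still give a coherent trial for particular values and a fixed sample size. In Example~4 we prove coherence of the descent design, and do not know whether global minimization of a risk with several local minima is also coherent under (a). Our results also do not cover the look-ahead design of Bartroff and Lai (2011), whose loss changes with the posterior distribution.

\section*{Appendix}

We use the following consequence of (\ref{eq:unimodal}), and its mirror image: if $R$ is unimodal, $a<b$ and $R(a)\le R(b)$, then $R(c)\ge R(b)$ for all $c>b$. In particular, $R$ is non-increasing to the left of any minimizer and nondecreasing to its right.

\bigskip

\noindent\textit{Proof of Theorem~\ref{thm:suff}.} We first show that $\int\ell(\theta,\cdot)\,d\mu$ is unimodal for every finite measure $\mu$ under which the loss is integrable. Fix $a<b<c$. The mean of a random vector in $\mathbb{R}^2$ lies in the convex hull of its range. By Carath\'eodory's theorem for cones, the vector
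\[
\int\big(\ell(\theta,a)-\ell(\theta,b),\ \ell(\theta,c)-\ell(\theta,b)\big)\,d\mu(\theta)
\]
is therefore a nonnegative combination of two values of the integrand. Property (\ref{eq:unimodal}) depends only on this vector and is unaffected by scaling, so it follows from (C2).

Let $x$ minimize the risk under the current posterior $\Pi$, and suppose a DLT occurs at $x$. Put $D_\theta(z)=\ell(\theta,z)-\ell(\theta,x)$. It suffices to show that
\begin{equation}\label{eq:goal}
\int F_\theta(x)D_\theta(z)\,d\Pi(\theta)\ge0\qquad\mbox{for every dose }z>x,
\end{equation}
since then a higher dose can minimize the new risk only if $x$ does too, in which case $x$ is kept.

Fix $z>x$ and a dose $x'\in(x,z]$. Define $W(\theta)=p$ if both $F_\theta(x)<p$ and $D_\theta(x')>0$, and $W(\theta)=F_\theta(x)$ otherwise. If $W(\theta)>p$, then $\eta<x$ by (\ref{eq:cross}), so $\ell(\theta,\cdot)$ has a minimizer $\le x$ by (C1), and $D_\theta(x')\ge0$. If $W(\theta)<p$, then $D_\theta(x')\le0$ by the definition of $W$. Hence $\{W(\theta)-p\}D_\theta(x')\ge0$ for all $\theta$, and
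\[
\int W(\theta)D_\theta(x')\,d\Pi\ge p\int D_\theta(x')\,d\Pi\ge0 .
\]
Since the risk under the measure $W\,d\Pi$ is unimodal, it follows that
\begin{equation}\label{eq:W}
\int W(\theta)D_\theta(z)\,d\Pi\ge0 .
\end{equation}

It remains to replace $W$ by $F_\theta(x)$. They can differ only if $F_\theta(x)<p$, in which case $\eta>x$. If $\X$ is finite, take $x'$ to be the next level above $x$. For $\eta>x$, (C1) provides a minimizer $\ge x'$, so $D_\theta(x')\le0$ and $W(\theta)=F_\theta(x)$. If $\X$ is an interval, the same reasoning gives $W(\theta)=F_\theta(x)$ as soon as $x'\le\eta$. Letting $x'\downarrow x$ in (\ref{eq:W}) then gives (\ref{eq:goal}) by dominated convergence. The case of no DLT follows on reversing the dose axis and replacing $F_\theta$ and $p$ by $1-F_\theta$ and $1-p$. \hfill$\Box$

\bigskip

\noindent\textit{Proof of Theorem~\ref{thm:nec}.} If all minimizers of a continuous function on $\X$ lie in a relatively open set, the same is true of every continuous function uniformly close enough to it. We use this repeatedly; it shows in particular that $\tau$ is continuous. Note also that the prior risk does not depend on the slopes of the atoms.

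(i) Suppose that $\tau(\eta_1)<\eta_1$ and $\tau(\eta_1)<\tau(\eta_2)$. Choose $c$ with $\tau(\eta_1)<c<\min\{\eta_1,\tau(\eta_2)\}$. Put prior mass $1-\varepsilon$ on $(\eta_1,\beta)$ and $\varepsilon$ on $(\eta_2,1)$, with $\varepsilon>0$ so small that all minimizers of the prior risk are below $c$. As $\beta\to\infty$, the DLT probability of the first atom tends to $0$ uniformly over $x\le c$, while that of the second is bounded away from $0$. The risk after a DLT at any $x\le c$ thus tends uniformly to $\ell(\eta_2,\cdot)$, and for large $\beta$ all its minimizers exceed $c$. This contradicts coherence. Hence $\tau(\eta)<\max\tau$ implies $\eta\le\tau(\eta)$. Symmetrically, $\tau(\eta)>\min\tau$ implies $\eta\ge\tau(\eta)$. These two implications give (i).

(ii) Suppose a two-point mixture $R$ violates (\ref{eq:unimodal}) at $a<b<c$. Define
\[
R_s=(1-s)\ell(a,\cdot)+sR\quad(0\le s\le1),\qquad R_s=(2-s)R+(s-1)\ell(c,\cdot)\quad(1\le s\le2).
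\]
We have $R_s(a)<R_s(b)$ for $s<1$ and $R_s(c)<R_s(b)$ for $s>1$, and one of these inequalities holds at $s=1$. So $b$ minimizes no $R_s$. The set of $s$ for which $R_s$ has a minimizer $\le b$ and the set for which it has a minimizer $\ge b$ are closed, nonempty and cover $[0,2]$, so they intersect. This gives a mixture $Q$ of at most three losses which has minimizers on both sides of $b$ but not at $b$. Let $x_0$ be its largest minimizer below $b$, and $z_0$ a minimizer above $b$.

Since $\ell(x_0,x_0)<\min_{z\ge b}\ell(x_0,z)$, continuity gives $e\in(x_0,b)$ with $\ell(e,x_0)<\min_{z\ge b}\ell(e,z)$. Fix $x'\in(x_0,e)$. For small $\varepsilon>0$, the function $Q+\varepsilon\ell(e,\cdot)$ is strictly smaller at $x_0$ than anywhere on $[x',x_{\max}]$. This holds on $[x',b]$ because $Q$ has no minimizer there, and on $[b,x_{\max}]$ by the choice of $e$. Hence, for small $\varepsilon'>0$, all minimizers of
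\begin{equation}\label{eq:five}
Q+\varepsilon'\ell(z_0,\cdot)+\varepsilon\ell(e,\cdot)
\end{equation}
are below $x'$. Take the prior, with at most five atoms, whose weights are proportional to those in (\ref{eq:five}). Give the last atom slope $\beta$ and the others slope $1/\beta$. As $\beta\to\infty$, uniformly over $x\le x'$, the DLT probability tends to $0$ for the last atom and to $p$ for the others. The risk after a DLT at the first dose therefore tends uniformly to a positive multiple of $Q+\varepsilon'\ell(z_0,\cdot)$, whose only minimizer is $z_0$. For large $\beta$ the second dose exceeds $b$, which contradicts coherence.

Finally, if $\tau$ takes the values $x_{\min}$ and $x_{\max}$, then (i) gives (C1) and (ii) gives (C2). The converse is Theorem~\ref{thm:suff}. \hfill$\Box$

\bigskip

\noindent\textit{Proof of Theorem~\ref{thm:unif}.} Rescale so that $x_{\min}=0$ and $x_{\max}=1$. With $\kappa=(1-p)/p$ and $A=G^{-1}(p)-G^{-1}(\rho)>0$,
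\begin{equation}\label{eq:A}
F_\theta(x)=\left[1+\kappa\exp\{-A(x/\eta-1)\}\right]^{-1},\qquad \Pi_0(A>t)\le e^{-t}/(1-p)\quad(t\ge0).
\end{equation}

(i) Suppose all later patients have DLTs and there are only finitely many escalations. Then the doses are eventually equal to some level $d$. After $n$ further patients the posterior is proportional to $L(\rho,\eta)F_\theta(d)^n\,d\Pi_0$, where
\[
L(\rho,\eta)=L_0(\rho)\prod_{i=1}^mF_\theta(z_i),
\]
$L_0$ is the likelihood of the initial group, and $z_1,\dots,z_m$ are fixed doses. Note that $L_0(\rho)\rho^m\le L\le1$.

If $d=0$, the posterior density of $\eta$ is proportional to $\int_0^pL(\rho,\eta)\rho^n\,d\rho\big/\int_0^p\rho^n\,d\rho$. By (\ref{eq:A}), $L(\rho,\eta)\to L_0(p)p^m$ as $\rho\uparrow p$ for each $\eta>0$. The ratio therefore converges boundedly to a positive constant, and the posterior of $\eta$ converges to $H_0$. The dose must then eventually exceed $d_1$, a contradiction.

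If $d>0$, consider the event $\{1\le A\le2,\ \eta\le d/(1+\log n)\}$. On it $L$ is bounded below by a positive constant and $F_\theta(d)^n\ge(1+\kappa/n)^{-n}\ge e^{-\kappa}$. Thus $\int LF_\theta(d)^n\,d\Pi_0\ge c/(1+\log n)$ for some $c>0$. On the other hand, $A(d/\eta-1)\le A/\varepsilon$ when $\eta\ge\varepsilon>0$. Splitting at $A=(\varepsilon/2)\log n$ and using (\ref{eq:A}) gives
\[
\int_{\{\eta\ge\varepsilon\}}LF_\theta(d)^n\,d\Pi_0\le(1+\kappa n^{-1/2})^{-n}+\frac{n^{-\varepsilon/2}}{1-p}=o(1/\log n).
\]
So the posterior of $\eta$ converges to the point mass at $0$ and the dose is eventually $d_1$, again a contradiction.

(ii) Let $E$ denote expectation given the initial group. Under it $\rho$ is nondegenerate and independent of the uniform variable $\eta$. For $0<b\le1$ let
\[
P_1(b)=\frac{E[F_\theta(b)\ind\{\eta<b\}]}{E[F_\theta(b)]},\qquad
P_2(b)=\frac{E[\rho F_\theta(b)\ind\{\eta<b\}]}{E[\rho F_\theta(b)]}.
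\]
These are the probabilities of $\{\eta<b\}$ after a DLT at $b$, and after a further DLT at $0$. Let $b<1$. By (\ref{eq:A}), $F_\theta(b)$ is strictly decreasing in $\rho$ when $\eta<b$ and strictly increasing in $\rho$ when $\eta>b$. Hence $\rho$ has negative covariance with $F_\theta(b)\ind\{\eta<b\}$ and positive covariance with $F_\theta(b)\ind\{\eta>b\}$, which gives $P_2(b)<P_1(b)$. Also $P_2(b)>b$, since $F_\theta(b)-p$ has the sign of $b-\eta$.

Both functions are continuous, with $P_2(0+)=0$ and $P_2(1)=1$. For every $b$ slightly below the smallest solution of $P_2(b)=\omega$ we therefore have $b<P_2(b)<\omega<P_1(b)$. On the levels $0,b,1$, rounded EWOC then assigns $b$, then $0$ after one DLT, then $b$ after another. \hfill$\Box$

\bigskip

The proof of Theorem~\ref{thm:tp} uses the following facts. They are known in various forms (Karlin, 1968; Karlin and Rinott, 1980; D\"umbgen and M\"osching, 2023), and we include a proof that does not assume densities.

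\begin{lemma}\label{lem:tp}
\begin{itemize}
\item[(i)] If $\phi\ge0$ is log-concave and $st\le0$, then $\phi(su+tv)$ is \TP\ in $(u,v)$.
\item[(ii)] If $\mu$ is a \TP\ measure and $w$ is a $\mu$-integrable \TP\ function, then $w\,d\mu$ is \TP. Weak limits of \TP\ probability measures are \TP.
\item[(iii)] Let $\nu$ be a \TP\ measure concentrated on a set $S$, let $\psi$ be $\nu$-integrable and nondecreasing on $S$, and let $g$ be a bounded nondecreasing function of one coordinate. Then $\int d\nu\int g\psi\,d\nu\ge\int g\,d\nu\int\psi\,d\nu$.
\end{itemize}
\end{lemma}

\noindent\textit{Proof.} (i) For $u<u'$ and $v<v'$, the numbers $su+tv$ and $su'+tv'$ lie between $su+tv'$ and $su'+tv$, and the two pairs have the same sum. Now apply log-concavity.

(ii) On $\Omega=\{(u,v,u',v'):u<u',\ v<v'\}$ define the measures
\[
C_\mu=\mu(du,dv)\,\mu(du',dv'),\qquad N_\mu=\mu(du,dv')\,\mu(du',dv).
\]
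Inequality (\ref{eq:tp}) says that $C_\mu\ge N_\mu$ on boxes contained in $\Omega$. Every open subset of $\Omega$ is a countable disjoint union of half-open boxes with endpoints in any given translate of the dyadic rationals. By outer regularity, the inequality on those boxes alone implies $C_\mu\ge N_\mu$ on all Borel sets. Replacing $\mu$ by $w\,d\mu$ multiplies $C_\mu$ by $w(u,v)w(u',v')$ and $N_\mu$ by $w(u,v')w(u',v)$, which preserves this inequality. For a weak limit, choose the translate to avoid the atoms of the limiting marginals and pass to the limit in (\ref{eq:tp}).

(iii) By symmetry take $g=g(u)$, and put $\delta=g(u')-g(u)$. The difference of the two sides is
\[
\iint_{\{u<u'\}}\delta\,\{\psi(u',v')-\psi(u,v)\}\,\nu(du,dv)\,\nu(du',dv').
\]
The part with $v=v'$ is nonnegative, and the rest equals
\[
\int_\Omega\delta\,\{\psi(u',v')-\psi(u,v)\}\,dC_\nu+\int_\Omega\delta\,\{\psi(u',v)-\psi(u,v')\}\,dN_\nu .
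\]
The first integrand is nonnegative $C_\nu$-almost everywhere and $C_\nu\ge N_\nu$, so the sum is at least
\[
\int_\Omega\delta\left[\{\psi(u',v')-\psi(u,v')\}+\{\psi(u',v)-\psi(u,v)\}\right]dN_\nu .
\]
This is nonnegative because all four points lie in $S$ almost everywhere under $N_\nu$. \hfill$\Box$

\bigskip

\noindent\textit{Proof of Theorem~\ref{thm:tp}.} Assume (a). For any $j<K$ and real $z$,
\begin{equation}\label{eq:interp}
\alpha+\beta z=\frac{(d_{j+1}-z)u_j+(z-d_j)u_{j+1}}{d_{j+1}-d_j},\qquad \beta=\frac{u_{j+1}-u_j}{d_{j+1}-d_j}.
\end{equation}
If $z$ is one of the levels, then $(d_{j+1}-z)(z-d_j)\le0$. By Lemma~\ref{lem:tp}(i), both $G(\alpha+\beta z)$ and $1-G(\alpha+\beta z)$ are \TP\ functions of $(u_j,u_{j+1})$. By Lemma~\ref{lem:tp}(ii), every adjacent pair has a \TP\ distribution under every posterior $\Pi$. Write $E=E_\Pi$, and let $d_j$ be the current dose.

For an ordered loss and $j<K$, apply Lemma~\ref{lem:tp}(iii) to the distribution of $(u_j,u_{j+1})$ weighted by $w_j$, with $g=F_j$. For $j>1$, apply it to that of $(u_{j-1},u_j)$ weighted by $w_{j-1}$, with $g=F_j-1$. This gives
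\begin{align}
E[w_j]\,E[F_jw_j\psi_j]&\ge E[F_jw_j]\,E[w_j\psi_j],\label{eq:up}\\
E[w_{j-1}]\,E[(1-F_j)w_{j-1}\psi_{j-1}]&\le E[(1-F_j)w_{j-1}]\,E[w_{j-1}\psi_{j-1}].\label{eq:down}
\end{align}
If the descent design chose $d_j$, then $E[w_j\psi_j]\ge0$. By (\ref{eq:up}), $E[F_jw_j\psi_j]\ge0$, the case $E[w_j]=0$ being trivial. After a DLT, therefore, the risk at $d_{j+1}$ is at least that at $d_j$, and the search cannot start upward. If it starts downward it cannot return to $d_j$, since the risk strictly decreases at each step. In the same way, (\ref{eq:down}) excludes de-escalation after a patient without DLT. This proves (b).

For (c), note that $\{\eta<d_i\}=\{F_i>p\}$. If rounded EWOC chose $d_j$ with $j<K$, then $\Pi(F_{j+1}>p)>\omega$. By (\ref{eq:up}) with $w_j=1$ and $\psi_j=\ind\{F_{j+1}>p\}$, a DLT does not decrease this probability, so all levels above $d_j$ remain excluded. If $j>1$, then $\Pi(F_j>p)\le\omega$. By (\ref{eq:down}) with $w_{j-1}=1$ and $\psi_{j-1}=\ind\{F_j>p\}$, a patient without DLT does not increase this probability. This proves (c).

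Conversely, assume (b) or (c), and fix $j<K$. We claim that
\begin{equation}\label{eq:cov}
\Cov_\Pi(F_j,\ind\{F_{j+1}>p\})\ge0
\end{equation}
for every $p\in(0,1)$ and every posterior $\Pi$ resulting from a run-in. Suppose not. Let $q_i=\Pi(F_i>p)$, and let $\widetilde q_i$ be the same probability after a further DLT at $d_j$. Both are nondecreasing in $i$, and $\widetilde q_{j+1}<q_{j+1}$. Moreover $q_j<q_{j+1}$, since otherwise $\ind\{F_{j+1}>p\}=\ind\{F_j>p\}$ almost surely and (\ref{eq:cov}) would hold. Choose $\omega$ with
\[
\max\{q_j,\widetilde q_{j+1}\}<\omega<q_{j+1}.
\]
Rounded EWOC then assigns $d_j$ and escalates after a DLT, contradicting (c). The descent design for the ordered loss with increments $\ind\{F_{i+1}>p\}-\omega$ does the same, contradicting (b). This proves (\ref{eq:cov}), and integrating over $p$ gives $\Cov_\Pi(F_j,F_{j+1})\ge0$.

Now draw $\theta$ from $\Pi_0$ and, given $\theta$, let $S_n$ and $S_n'$ be independent binomial variables with $n$ trials and success probabilities $F_j$ and $F_{j+1}$. Their joint mass function is
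\[
M(r,s)=\binom nr\binom nsE_{\Pi_0}\left[F_j^r(1-F_j)^{n-r}F_{j+1}^s(1-F_{j+1})^{n-s}\right]>0 .
\]
For $0\le r,s<n$, let $\Pi$ be the posterior after a run-in of $n-1$ patients at each of $d_j$ and $d_{j+1}$, with $r$ and $s$ DLTs respectively. Then $M(r,s)M(r+1,s+1)-M(r+1,s)M(r,s+1)$ is a positive multiple of
\[
E_\Pi[(1-F_j)(1-F_{j+1})]\,E_\Pi[F_jF_{j+1}]-E_\Pi[F_j(1-F_{j+1})]\,E_\Pi[(1-F_j)F_{j+1}],
\]
which equals $\Cov_\Pi(F_j,F_{j+1})\ge0$. Since $M$ is positive, multiplying these inequalities over adjacent cells shows that $M$ is \TP. The distribution of $(S_n/n,S_n'/n)$ is therefore \TP. By the law of large numbers it converges weakly to the prior distribution of $(F_j,F_{j+1})$, and Lemma~\ref{lem:tp}(ii) gives (a). \hfill$\Box$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}

\item Babb, J., Rogatko, A., and Zacks, S. (1998). Cancer phase I clinical trials: Efficient dose escalation with overdose control. \textit{Statistics in Medicine} \textbf{17,} 1103--1120.

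\item Bartroff, J. and Lai, T.~L. (2011). Incorporating individual and collective ethics into phase I cancer trial designs. \textit{Biometrics} \textbf{67,} 596--603. arXiv:1108.1223.

\item Cheung, Y.~K. (2005). Coherence principles in dose-finding studies. \textit{Biometrika} \textbf{92,} 863--873.

\item Cheung, Y.~K. (2010). Stochastic approximation and modern model-based designs for dose-finding clinical trials. \textit{Statistical Science} \textbf{25,} 191--201.

\item Clertant, M. and O'Quigley, J. (2017). Semiparametric dose finding methods. \textit{Journal of the Royal Statistical Society, Series B} \textbf{79,} 1487--1508.

\item D\"umbgen, L. and M\"osching, A. (2023). On stochastic orders and total positivity. \textit{ESAIM: Probability and Statistics} \textbf{27,} 461--481. arXiv:2209.07868.

\item Karlin, S. (1968). \textit{Total Positivity}, volume~1. Stanford University Press.

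\item Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. \textit{Journal of Multivariate Analysis} \textbf{10,} 467--498.

\item Neuenschwander, B., Branson, M., and Gsponer, T. (2008). Critical aspects of the Bayesian approach to phase I cancer trials. \textit{Statistics in Medicine} \textbf{27,} 2420--2439.

\item O'Quigley, J., Pepe, M., and Fisher, L. (1990). Continual reassessment method: A practical design for phase I clinical trials in cancer. \textit{Biometrics} \textbf{46,} 33--48.

\item Park, Y. and Liu, S. (2020). On the coherence of model-based dose-finding designs for drug combination trials. \textit{PLoS ONE} \textbf{15,} e0242561.

\item Tighiouart, M. and Rogatko, A. (2010). Dose finding with escalation with overdose control (EWOC) in cancer clinical trials. \textit{Statistical Science} \textbf{25,} 217--226.

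\item Wages, N.~A., Iasonos, A., O'Quigley, J., and Conaway, M.~R. (2020). Coherence principles in interval-based dose finding. \textit{Pharmaceutical Statistics} \textbf{19,} 137--144.

\item Wheeler, G.~M. (2018). Incoherent dose-escalation in phase I trials using the escalation with overdose control approach. \textit{Statistical Papers} \textbf{59,} 801--811.

\item Wheeler, G.~M., Sweeting, M.~J., and Mander, A.~P. (2017). Toxicity-dependent feasibility bounds for the escalation with overdose control approach in phase I cancer trials. \textit{Statistics in Medicine} \textbf{36,} 2499--2513.

\item Whitehead, J. and Williamson, D. (1998). Bayesian decision procedures based on logistic regression models for dose-finding studies. \textit{Journal of Biopharmaceutical Statistics} \textbf{8,} 445--467.

\end{list}

\end{document}
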